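# How Much Decision Noise Replaces the Ambiguity Bonus? Sharp Limits for the Stochastic UCL Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic upper credible limit (UCL) algorithm of Reverdy, Srivastava and Leonard explores in two ways. It adds an ambiguity bonus, set by a credibility level $1-1/(Kt^a)$, to each estimated reward, and it chooses noisily among the resulting indices. Its corrected analysis requires $a>4/3$ and counts the noise as a loss. We determine how far a better feedback law for the noise can improve the algorithm. For every $a>0$ we construct a law with logarithmic regret. We prove a matching lower bound for all monotone laws with convergent sampling rates: as the gaps between arms shrink, the best regret is exactly $\rho^*(a)$ times the Lai–Robbins bound. For $a<1$, the factor $\rho^*(a)$ lies strictly between $1$ and $4$ and is given by a scalar differential equation. With less noise the regret follows a power law, and we find its optimal worst-case exponent. Both bounds come from a sharp nonlinear version of Hardy's inequality.

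## I. Introduction

A commuter tries a new route, meets heavy traffic, and goes back to the old one. Two things might make her try it again. She may reason that one trip proves little, or she may simply turn that way on a whim. If she gives too little weight to the first consideration, can the second make up for it, and at what price?

Psychologists call these mechanisms directed and random exploration, and find both in human choices [2], [3]. Reverdy *et al.* [1] combined them in the stochastic UCL algorithm for Gaussian bandits. The algorithm applies a softmax rule to upper credible limits, with a temperature computed by feedback from those limits. In the corrected analysis [1, Appendix G], the credibility exponent satisfies $a>4/3$, and the regret bound is $4a$ times the lower bound of Lai and Robbins [4]. The temperature falls so quickly that noise changes only finitely many decisions, so the bonus does all the exploring.

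The bonus alone is well understood. Kaufmann [5] proved asymptotic optimality of Bayesian upper confidence bounds whose tail probability is $1/t$ up to logarithmic factors. Fan and Glynn [6] showed that understating the reward variance, which corresponds to $a<1$, makes the regret of such index rules a power of the horizon.

Noise has also been studied. The $\varepsilon$-greedy rule of Auer *et al.* [7] has logarithmic regret when a lower bound on the gaps is known. Singh *et al.* [8] used a feedback temperature to keep selection probabilities of order at least $1/t$. Cesa-Bianchi *et al.* [9] exhibited failures of softmax selection on empirical means under monotone cooling. Their remedy, like the asymptotically optimal rule analyzed by Bian and Jun [10], gives the noise direct access to the sample counts. In the model of [1], the noise sees the counts only through the indices. We know of no earlier determination of the best regret in that model. Our question is in the spirit of Garivier *et al.* [11], who found the exact price of a different restriction, namely explore-then-commit.

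We make three contributions.

First, we prove a nonlinear Hardy inequality and find its best constant $\Gamma(a,\kappa)$, where $\kappa$ measures the noise.

Second, we give a feedback law whose regret is logarithmic when $\Gamma\ge1$ and $O(T^{1-\Gamma})$ otherwise. It explores in inverse proportion to a squared gap, an idea used for estimated reward gaps by Bubeck *et al.* [12] and by Seldin and Slivkins [13].

Third, we show that the threshold and the exponent are optimal. The proof uses a change of measure under which the best arm looks poor, as in [6]. Here the apparent mean of that arm must follow a curved path, supplied by the near-extremals of our inequality.

Section II defines the model and Section III states the inequality. Sections IV and V give the upper and lower bounds, and Section VI concludes. The longer proofs are in the Appendix.

## II. A review of the stochastic UCL algorithm

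### A. The Gaussian bandit and the bound on optimal performance

There are $N\ge2$ arms with independent Gaussian rewards of known common variance, which we scale to $1$. An *instance* is a vector $m$ of means with a unique best arm $i^*$. Let $\Delta_i=m_{i^*}-m_i$, and let $n_i^t$ and $\bar m_i^t$ be the number of selections and the empirical mean of arm $i$ before time $t$. The regret is $R_T=\sum_i\Delta_i\mathbb E[n_i^T]$.

A policy is *uniformly good* if $R_T=o(T^\varepsilon)$ for every instance and every $\varepsilon>0$. By [4, Theorem 2], such a policy satisfies
$$\mathbb P\big(n_i^T\ge(1-\varepsilon)\,2\Delta_i^{-2}\log T\big)\to1 \tag{1}$$
for all $i\ne i^*$ and $\varepsilon>0$. A policy is *asymptotically optimal* if $\mathbb E[n_i^T]/\log T\to2/\Delta_i^2$ for all instances and all $i\neq i^*$.

### B. Upper credible limits

Fix $a>0$ and $K=\sqrt{2\pi e}$. With an uninformative prior, each arm is sampled once, and for $t>N$ the index of arm $i$ is
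$$Q_i^t=\bar m_i^t+\frac{\beta_t}{\sqrt{n_i^t}},\qquad \beta_t=\Phi^{-1}\Big(1-\frac1{Kt^a}\Big).$$
The standard bounds $\Phi'(x)/(1+x)\le1-\Phi(x)\le e^{-x^2/2}$ for $x\ge0$ give
$$K^{-1}e^{\beta_t^2/2}\le t^a\le(1+\beta_t)e^{\beta_t^2/2}. \tag{2}$$
In particular, $\beta_t^2/\log t\to2a$.

Let $P_{it}$ be the probability of selecting arm $i$ at time $t$, given the past. The algorithm of [1] takes $P_{it}\propto\exp(Q_i^t/\upsilon_t)$ with
$$\upsilon_t=\frac{\min_{i\ne j}|Q_i^t-Q_j^t|}{2\log t}. \tag{3}$$

### C. General feedback laws

We keep the indices and vary the choice rule. A policy is *index-based with exponent $a$* if the following hold for all $t>N$.

**(P1)** Some arm with the largest index has selection probability at least $1/N$.

**(P2)** There are functions $p_{it}:\mathbb R^N\to[0,1]$, nondecreasing in coordinate $i$ and nonincreasing in the others, such that $P_{it}\ge p_{it}(Q^t)$ always, and $P_{it}\le p_{it}(Q^t)+t^{-2}$ whenever $Q_i^t<\max_jQ_j^t$.

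This class contains softmax and $\varepsilon$-greedy selection on the indices with any deterministic schedule. It also contains the law (3), with $p_{it}=0$.

A policy is *regular* if, on every instance and for every $i\ne i^*$, the ratio $n_i^T/\log T$ converges in probability to a finite constant $c_i(m)$. Its *inefficiency* is
$$\lim_{\Delta_0\downarrow0}\ \sup\big\{\tfrac12\Delta_i^2c_i(m)\;:\;m,\ i\text{ with }0<\Delta_i\le\Delta_0\big\}.$$
This compares its typical sampling rate on hard instances with (1). The *regret exponent* of a policy is $\sup_m\limsup_T\log R_T/\log T$.

## III. A nonlinear Hardy inequality

We begin with informal motivation. Suppose that an arm whose index trails by $\zeta$ is selected with probability $2\kappa/(t\zeta^2)$. Let $L$ be large, and suppose that sample number $sL$ of the best arm falls about $g(s)$ below the mean of a close competitor. The empirical mean then trails by
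$$G(s)=\frac1s\int_0^sg .$$
If that sample is taken at time $e^{u(s)L}$, the index trails by $G-\sqrt{2au/s}$, and this gap determines how quickly $u$ grows. Such bad luck has probability about $\exp(-\frac L2\int g^2)$, and it causes regret of order $e^{uL}$. We therefore need to compare $u$ with $\frac12\int g^2$.

For $a,\kappa>0$ we write throughout
$$\rho=(\sqrt a+\sqrt\kappa)^2 .$$

**Theorem 1 (*Nonlinear Hardy inequality*).** *Let $a,\kappa>0$.*

1. *There is a unique continuous $\psi$ on $[0,1]$ with $\psi(0)=0$ such that, on $(0,1]$, $\psi(h)>\kappa h(1-h)$ and*
$$\psi'(h)=a\Big(1-\sqrt{\kappa h(1-h)/\psi(h)}\Big)^{-2}. \tag{4}$$
*Define $\Gamma=\Gamma(a,\kappa)=\psi(1)$.*

2. *Let $g\ge0$ be bounded and measurable on $[0,r]$. Let $u\ge0$ be absolutely continuous, with $u(0)=0$ and*
$$u'(s)\le\frac1{2\kappa}\Big(G(s)-\sqrt{2au(s)/s}\Big)_+^2\quad\text{a.e.} \tag{5}$$
*Then $\Gamma\,u(r)\le\frac12\int_0^rg^2$.*

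3. *For all $\varepsilon,z_0>0$ there is such a pair on $[0,1]$ with equality in (5) and $\frac12\int_0^1g^2\le(\Gamma+\varepsilon)u(1)$. Moreover, $G$ is nonincreasing, and $\zeta(s)=G(s)-\sqrt{2au(s)/s}$ extends to a continuous function from $[0,1]$ to $(0,z_0]$.*

*Proof.* See Appendix A. ∎

Setting $a=0$ in (5) gives Hardy's inequality $\int G^2\le4\int g^2$ [14, Theorem 327]. Our proof extends the classical argument by completion of the square, with a multiplier that depends on the state.

The critical amount of noise is where $\Gamma$ reaches $1$. Define
$$\kappa^*(a)=\inf\{\kappa>0:\Gamma(a,\kappa)\ge1\},\qquad \rho^*(a)=\big(\sqrt a+\sqrt{\kappa^*(a)}\big)^2 .$$

**Proposition 2 (*The critical curve*).** *The function $\Gamma(a,\cdot)$ is continuous and nondecreasing, and $a<\Gamma<\rho$. For $a\ge1$, $\rho^*(a)=a$. For $a<1$, we have $\kappa^*(a)>0$, $\Gamma(a,\kappa^*(a))=1$, and*
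$$1<\rho^*(a)\le(1+\sqrt{1-a})^2 .$$
*Furthermore, $\rho^*(1/2)<3/2$, and $\rho^*(a)=1+\frac12(1-a)+O((1-a)^2)$ as $a\uparrow1$.*

*Proof.* See Appendix A. ∎

## IV. The inverse-gap UCL algorithm

### A. The algorithm

Let $\lambda(\zeta)=2+2\kappa/\zeta^2$, with $\lambda(0)=\infty$. After sampling each arm once, the algorithm does the following at each time $t$.

1. Designate an arm with the largest index as the *leader*, and set $\zeta_i^t=\max_jQ_j^t-Q_i^t$.
2. Give every other arm $i$ the probability $P_{it}=\min\{1/N,\lambda(\zeta_i^t)/t\}$.
3. Give the leader the remaining probability.

Properties (P1) and (P2) hold with $p_{it}(x)=\min\{1/N,\lambda(\max_jx_j-x_i)/t\}$. The algorithm needs neither the gaps nor the horizon.

For two arms whose indices differ by $\zeta$, this is exactly the stochastic UCL algorithm with (3) replaced by
$$\upsilon_t=\frac{\zeta}{\log(t/\lambda(\zeta)-1)}$$
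when $t>2\lambda(\zeta)$, and by $\upsilon_t=\infty$ otherwise.

### B. Regret analysis of the inverse-gap UCL algorithm

Let $c(\Delta)$ be the solution $c>2a/\Delta^2$ of $c=\lambda(\Delta-\sqrt{2a/c})$. It exists and is unique because the right side decreases continuously from $+\infty$. At $c=2\rho/\Delta^2+2$ the argument of $\lambda$ is at least $\Delta\sqrt{\kappa/\rho}$, so
$$c(\Delta)\le\frac{2\rho}{\Delta^2}+2. \tag{6}$$

**Theorem 3 (*Regret of the inverse-gap UCL algorithm*).** *For every $a,\kappa>0$, every instance and every $i\ne i^*$:*

1. *$n_i^T/\log T\to c(\Delta_i)$ almost surely, so the policy is regular with inefficiency at most $\rho$;*
2. *if $\Gamma\ge1$, then $\mathbb E[n_i^T]\le(2\rho/\Delta_i^2+2+o(1))\log T$;*
3. *if $\Gamma<1$, then $\mathbb E[n_i^T]=O(T^{1-\Gamma})$.*

*Proof.* See Appendix B. ∎

**Remark 4 (*Comparison with the original guarantee*).** With $a=1/2$ and $\kappa=\kappa^*(1/2)$, the coefficient of $\log T$ is less than $3/\Delta_i^2+2$. The coefficient in [1, Appendix G] exceeds $32/(3\Delta_i^2)$. □

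## V. Limits on the performance of index-based policies

**Theorem 5 (*Lower bound*).** *Let $a,\kappa>0$ satisfy $\Gamma(a,\kappa)<1$. Consider a regular index-based policy with exponent $a$. Suppose that, for some arm $i$ and some $\Delta_0>0$,*
$$c_i(m)\le2\rho/\Delta_i^2\quad\text{whenever }0<\Delta_i\le\Delta_0 .$$
*Then for every $\varepsilon>0$ there is a fixed instance on which $R_T\ge T^{1-\Gamma-\varepsilon}$ for all large $T$.*

*Proof.* See Appendix C. ∎

Combining the two bounds gives the main result.

**Theorem 6 (*Exact trade-off between bonus and noise*).** *Among index-based policies with exponent $a$:*

1. *the infimum of the inefficiency over regular, uniformly good policies is $\rho^*(a)$, and for $a<1$ it is attained with logarithmic regret on every instance;*
2. *if $\Gamma(a,\kappa)<1$, the least regret exponent of a regular policy with inefficiency at most $(\sqrt a+\sqrt\kappa)^2$ is $1-\Gamma(a,\kappa)$;*
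3. *if $a<1$, no policy, regular or not, is asymptotically optimal.*

*Proof.* A regular policy with inefficiency at most $\rho$ satisfies the sampling hypothesis of Theorem 5 for every $\kappa'>\kappa$. Letting $\kappa'\downarrow\kappa$ gives the lower bound in statement 2, and Theorem 3 attains it.

For $a<1$, statement 2 shows that inefficiency below $\rho^*(a)$ forces a positive regret exponent. Theorem 3 with $\kappa=\kappa^*(a)$ attains $\rho^*(a)$. For $a\ge1$, Lemma 10 in Appendix C gives inefficiency at least $a$, and Theorem 3 approaches this value as $\kappa\downarrow0$.

Finally, an asymptotically optimal policy satisfies (1). Together with convergence of the mean, this implies $n_i^T/\log T\to2/\Delta_i^2$ in probability. The policy is thus regular with inefficiency $1$, whereas $\rho^*(a)>1$. ∎

**Remark 7 (*Noise can reduce regret*).** The law (3) has $p_{it}=0$, so Lemma 11 in Appendix C applies to it for every small $\kappa$. Since $\Gamma\to a$ as $\kappa\downarrow0$, its regret exponent is at least $1-a$ when $a<1$. Changing only the choice rule makes the regret logarithmic. Reverdy *et al.* classify human regret curves as linear, power-law or logarithmic. Theorem 6 gives an asymptotic counterpart: the curve $\Gamma=1$ separates the last two types, and the exponent tends to $1$ as $a,\kappa\to0$. We make no claim about fitting their short-horizon data. □

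## VI. Conclusions

Decision noise can compensate for any positive but insufficient ambiguity bonus, though never well enough to reach the Lai–Robbins bound. The price is $\rho^*(a)$. This curve has its minimum at $a=1$, with slope $-1/2$ on the left and slope $1$ on the right. With optimal noise, a small deficit in $a$ therefore costs half as much as an equal excess.

The results are asymptotic in the horizon. The factor $\rho^*(a)$ is sharp in the limit of small gaps, and we have not optimized the additive constant $2$ in (6). For policies whose sampling rates oscillate, we prove only that asymptotic optimality is impossible when $a<1$. Their best constant remains open.

## Appendix

### A. Proof of the nonlinear Hardy inequality

*Proof of Theorem 1.*

**Statement 1.** The right side of (4) is nonincreasing in $\psi$. The distance between two solutions therefore cannot increase, which gives uniqueness.

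For existence, start instead from $\psi(0)=\epsilon>0$. Where $\psi\ge\rho h(1-h)$, the right side of (4) lies in $[a,\rho]$. On the curve $\psi=\rho h(1-h)$, $0<h<1$, it equals $\rho$, which exceeds the slope of the curve. So the solution stays above the curve and exists on $[0,1]$.

The Arzelà–Ascoli theorem gives a limiting solution as $\epsilon\downarrow0$, with
$$\max\{ah,\rho h(1-h)\}\le\psi(h)\le\rho h,\qquad a\le\psi'\le\rho. \tag{7}$$
By (4) and (7), $\psi$ is $C^1$ on $[0,1]$ and smooth in the interior. Also $\psi'(0)=\rho$, $\psi'(1)=a$, and $\psi'>a$ on $[0,1)$. With $x=\sqrt{\psi'(h)}$, equation (4) reads
$$\psi(h)\,(1-\sqrt a/x)^2=\kappa h(1-h). \tag{8}$$

**Statement 2.** Put $E=sG^2/2$, so that $E'=gG-G^2/2$. For every $h$,
$$\tfrac12g^2-(1-h)E'=\tfrac12\big(g-(1-h)G\big)^2+\tfrac12h(1-h)G^2. \tag{9}$$
Define
$$V(s)=\max_{0\le h\le1}\big[(1-h)E(s)+\psi(h)u(s)\big].$$
This function is absolutely continuous, and $V(0)=0$. At almost every $s$, any maximizer $h$ satisfies $V'=(1-h)E'+\psi(h)u'$, because $V$ minus the bracket has a minimum at $s$.

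We claim that $\psi(h)u'\le h(1-h)G^2/2$. If $E=0$, then (5) gives $u'\le0$ and the claim holds. If $E>0$, then (5) reads $u'\le G^2(1-\sqrt{au/E})_+^2/(2\kappa)$, and there are three cases.

- If $h=0$, then $\psi(h)=0$.
- If $0<h<1$, maximality gives $E=\psi'(h)u$, and the claim follows from (8).
- If $h=1$, maximality gives $E\le\psi'(1)u=au$, so $u'\le0$.

The claim and (9) give $V'\le g^2/2$. Since $V(r)\ge\psi(1)u(r)$, the statement follows.

**Statement 3.** Fix $h_1\in(0,1)$ and let a dot denote $s\,d/ds$. Solve
$$\dot h=\frac{\sqrt a\,h(1-h)}{x(h)-\sqrt a},\qquad h(1)=h_1,$$
backward in $s$. For $h\in(0,h_1]$ the right side lies between two positive multiples of $h$. The solution therefore exists for $s\in(0,1]$, and $h(s)=O(s^b)$ for some $b>0$. Set
$$G(s)=z_0\exp\Big(-\int_0^s\frac{h(r)}r\,dr\Big),\qquad g=(sG)'=(1-h)G,\qquad u=\frac E{x^2}.$$
Then $\zeta=G(1-\sqrt a/x)$ is continuous on $[0,1]$, with values in $(0,z_0]$.

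Take the logarithmic derivative of (8) along the solution and multiply by $(x-\sqrt a)/\sqrt a$. Using (8) once more gives
$$(x-\sqrt a)^2/\kappa+2\dot x/x=1-2h .$$
Since $\dot E/E=1-2h$, we obtain $\dot u/u=(x-\sqrt a)^2/\kappa$. Equivalently, $u'=\zeta^2/(2\kappa)$, which is equality in (5).

Because $E=\psi'(h)u$, the derivative of $(1-h)E+\psi(h)u$ is $(1-h)E'+\psi(h)u'$. By (8) and (9), this equals $g^2/2$. Hence
$$\frac{\frac12\int_0^1g^2}{u(1)}=(1-h_1)\psi'(h_1)+\psi(h_1),$$
which tends to $\Gamma$ as $h_1\uparrow1$. ∎

*Proof of Proposition 2.* By Theorem 1, $\Gamma$ is the best constant under the constraint (5), so it is nondecreasing in $a$ and in $\kappa$. Equation (4) gives $\Gamma(ba,b\kappa)=b\Gamma(a,\kappa)$. Thus $\Gamma(a,\kappa)\le\Gamma(a,b\kappa)\le b\Gamma(a,\kappa)$ for $b\ge1$, which proves continuity.

The continuous function $\psi'$ has range $[a,\rho]$, so $a<\Gamma<\rho$. By (7),
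$$\Gamma\ge\max_h\,[\rho h(1-h)+a(1-h)]=\frac{(\rho+a)^2}{4\rho}.$$
So $\Gamma$ tends to $a$ as $\kappa\downarrow0$ and to $\infty$ as $\kappa\to\infty$. For $a\ge1$ this gives $\kappa^*=0$. For $a<1$ it gives $\kappa^*>0$ and $\Gamma(a,\kappa^*)=1$. Then $\rho^*>1$ and $(\rho^*+a)^2\le4\rho^*$, which yield the stated bounds.

For $0<b<1$, let
$$J(b)=\int_0^1\frac{dv}{(1-b\sqrt v)^2}=\frac2{b^2}\Big(\frac b{1-b}+\log(1-b)\Big)=1+\frac{4b}3+O(b^2).$$
Substituting $ah\le\psi\le\rho h$ into (4) gives $\Gamma\ge aJ(\sqrt{\kappa/\rho})$ and, when $\kappa<a$, $\Gamma\le aJ(\sqrt{\kappa/a})$.

For $a=1/2$ and $\rho=3/2$, the lower bound is $\frac12J(1-3^{-1/2})>1.02$, so $\rho^*(1/2)<3/2$. As $a\uparrow1$, we have $\kappa^*\to0$, and the two bounds give $\sqrt{\kappa^*}=\frac34(1-a)+O((1-a)^2)$. The expansion of $\rho^*$ follows. ∎

### B. Proof of regret of the inverse-gap UCL algorithm

We draw the rewards in advance as a table $(X_{j,l})$, where $X_{j,l}$ is the $l$-th reward of arm $j$. Its running means are $\bar X_{j,l}$. The randomization of the policy is independent of the table.

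Let $A_j^t=\sum_{N<s<t}P_{js}$. We use Lévy's extension of the Borel–Cantelli lemmas [15, §12.15]: almost surely, $n_j^t\to\infty$ if and only if $A_j^t\to\infty$, and in that case $n_j^t/A_j^t\to1$.

The first lemma decomposes a random walk along its concave majorant, a classical device (see [16]).

**Lemma 8.** *Let $W_0=0,W_1,\dots$ be a random walk with $\mathcal N(-2\delta,1)$ steps, where $\delta>0$. Let $g$ be the slope of the least nondecreasing concave majorant of $(W_l)_{l\le n}$ on $[0,n]$, and let $\mathcal E_n=\frac12\int_0^ng^2$. Then*
$$\mathbb E\big[\mathbf 1(W_n>0)e^{\mathcal E_n}\big]\le\exp(\delta^{-2}-3n\delta^2/2).$$

*Proof.* The likelihood ratio with respect to drift $-\delta$ is $\exp(-\delta W_n-3n\delta^2/2)$. It therefore suffices to show that $\mathbb E[e^{\mathcal E_n}]\le\exp(\delta^{-2})$ under drift $-\delta$.

The rising part of the majorant consists of $r\ge0$ consecutive chords of the walk. Their lengths $k_j$ and heights $y_j>0$ have strictly decreasing ratios $y_j/k_j$, and $\mathcal E_n=\sum_jy_j^2/(2k_j)$. Define a measure on pairs $(k,y)$ with $k\ge1$ and $y>0$ by $\Pi(k,dy)=e^{y^2/(2k)}\mathbb P(W_k\in dy)$. Its mass is
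$$|\Pi|=\sum_{k\ge1}\frac{e^{-k\delta^2/2}}{\delta\sqrt{2\pi k}}\le\int_0^\infty\frac{e^{-x\delta^2/2}}{\delta\sqrt{2\pi x}}\,dx=\delta^{-2}.$$

Sum over all possible lengths, keeping only the condition that the slopes are positive and decreasing. By independence of increments,
$$\mathbb E[e^{\mathcal E_n}]\le\sum_{r\ge0}\Pi^{\otimes r}(y_1/k_1>\dots>y_r/k_r).$$
By symmetry, term $r$ is at most $|\Pi|^r/r!$. ∎

Fix $\delta>0$ with $4\delta<\min_{j\ne i^*}\Delta_j$. Let $\nu_j$ be the last $l$ with $|\bar X_{j,l}-m_j|>\delta$, or $0$ if there is none. Gaussian tail bounds give $\mathbb E[\nu_j]<\infty$. Put $\ell_j(t)=\nu_j+2\delta^{-2}\log(Kt^a)$. By (2),
$$n_j^t>\ell_j(t)\quad\Longrightarrow\quad Q_j^t\le m_j+2\delta. \tag{10}$$
Call time $t$ *low* if $\max_jQ_j^t<m_{i^*}-2\delta$, and *high* if $\max_jQ_j^t>m_{i^*}+2\delta$.

**Lemma 9.** *Let $\gamma=\min\{\Gamma,1\}$. The expected number of low times before $T$ is $O(T^{1-\gamma})$.*

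*Proof.* Fix $n\ge1$ and condition on the whole table. Let $W_l=l(m_{i^*}-2\delta-\bar X_{i^*,l})$, and take $g$ and $\mathcal E_n$ from Lemma 8. Then $G$ is nonincreasing and $G(l)\ge W_l/l$.

Let $F(\zeta)=\min\{1,\zeta_+^2/(2\kappa)\}$. By Carathéodory's existence theorem, the equation
$$u'=F\big(G-\sqrt{2au/s}\big),\qquad u(0)=0,$$
has a solution on $[0,n]$. It satisfies $0\le u'\le1$, and Theorem 1 gives $\Gamma u(n)\le\mathcal E_n$.

Let $\tau_n$ be the first time at which $n_{i^*}^t=n+1$. For $N<t\le\tau_n$, define
$$M_t=t+N\Big[n+1-n_{i^*}^t+\sum_{j\ne i^*}\big(\ell_j(t)+1-n_j^t\big)_+\Big],\qquad Y_t=M_t\,e^{-u(n_{i^*}^t-1)}.$$
We have $M_t\ge t$ and $M_{t+1}\le M_t+1+C/t$, where $C=2aN^2/\delta^2$. The latter bound improves by $N$ if the selected arm is $i^*$ or is an arm $j$ with $n_j^t\le\ell_j(t)$.

Let $t<\tau_n$ and $l=n_{i^*}^t$. Write $\mathbb E_t$ for expectation given the table and the past.

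*Case 1: $P_{i^*t}\ge1/N$, or the leader $j$ has $n_j^t\le\ell_j(t)$.* The improvement occurs with probability at least $1/N$, so
$$\mathbb E_t[Y_{t+1}]\le(M_t+C/t)e^{-u(l-1)}\le(1+C/t^2)Y_t. \tag{11}$$

*Case 2: $\beta_t^2<2a(u(l)+1)$.* Then (11) holds with an extra term $e^{-u(l-1)}$. By (2), such a time satisfies $t\le(1+\sqrt{2a(n+1)})^{1/a}e^{u(l)+1}$. The extra terms, summed over all $t$ and all $l\le n$, are therefore at most
$$D_n=e^2n\big(1+\sqrt{2a(n+1)}\big)^{1/a}.$$

*Case 3: neither of the above.* Now $P_{i^*t}=\lambda(\zeta)/t$ with $\zeta=\zeta_{i^*}^t>0$. By (10), the leader's index is below $m_{i^*}-2\delta$. For $s\in(l-1,l]$, the bound $u(s)\le s$ gives
$$\frac{u(s)}s\le\frac{u(s)+l-s}l\le\frac{u(l)+1}l .$$
Consequently
$$\zeta\le W_l/l-\beta_t/\sqrt l\le G(s)-\sqrt{2au(s)/s},$$
and so $u(l)-u(l-1)\ge F(\zeta)$. Since $(1-e^{-F(\zeta)})^{-1}\le1+1/F(\zeta)\le\lambda(\zeta)$, we get
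$$\mathbb E_t[Y_{t+1}]\le(M_t+1+C/t)\,e^{-u(l-1)}(1-1/t).$$
This implies (11), because $M_t\ge t$.

Iterate these bounds up to $t\wedge\tau_n$, use $Y_{t\wedge\tau_n}\ge(t\wedge\tau_n)e^{-u(n)}$, and let $t\to\infty$. The result is
$$\mathbb E[\tau_n\mid\text{table}]\le e^C(M_{N+1}+D_n)e^{u(n)}.$$
Jensen's inequality then gives
$$\mathbb E[\tau_n^\gamma\mid\text{table}]\le e^C(M_{N+1}+D_n)e^{\mathcal E_n}.$$

A low time $t$ with $n_{i^*}^t=n$ requires $W_n>0$ and $t<\tau_n$. The number of low times before $T$ is thus at most
$$\sum_n\mathbf 1(W_n>0)\min\{\tau_n,T\}\le T^{1-\gamma}\sum_n\mathbf 1(W_n>0)\tau_n^\gamma .$$
The variable $M_{N+1}$ has mean $O(n)$ and is independent of the rewards of arm $i^*$. Since $D_n$ grows polynomially, Lemma 8 shows that the last sum has finite mean. ∎

*Proof of Theorem 3.* Write $c=c(\Delta_i)$ and fix $0<c_-<c<c_+$. Recall that $\lambda(\Delta_i-\sqrt{2a/c})=c$ and $\beta_t^2/\log t\to2a$. For small enough $\delta$, there is therefore a deterministic $t_0>N$ such that, whenever $t\ge t_0$ and $|\bar m_i^t-m_i|\le\delta$,
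$$t\text{ not low and }n_i^t\ge c_+\log t\quad\Longrightarrow\quad P_{it}\le c/t, \tag{12}$$
$$t\text{ not high and }n_i^t\le c_-\log t\quad\Longrightarrow\quad P_{it}\ge c/t. \tag{13}$$

**Statement 1.** Every arm is selected infinitely often, because $P_{jt}\ge\min\{1/N,2/t\}$. Hence, almost surely, the empirical means converge, only finitely many times are low, and $n_i^t/A_i^t\to1$.

At a high time, the leader $j$ has $n_j^t\le\ell_j(t)$ by (10), and it is selected with probability at least $1/N$. The expected number of high times before $T$ is thus at most $N\sum_j\mathbb E[\ell_j(T)]=O(\log T)$. Summing over dyadic intervals shows that $\sum_{t\text{ high}}1/t<\infty$ almost surely.

Take $c'>c_+$. By (12), for large $t$ the sequence $A_i^t$ increases by at most $c/t$ whenever it exceeds $c'\log t$. So $\limsup A_i^t/\log t\le c'$.

Take $c''<c_-$. By (13), for large $t$ it increases by at least $c/t$ whenever it is below $c''\log t$, except at high times. These exceptions lose a finite amount in total, so $\liminf A_i^t/\log t\ge c''$. Letting all four constants tend to $c$ and using (6) proves the statement.

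**Statements 2 and 3.** Let $H$ be the sum of $P_{it}$ over times $t<T$ that are low or have $|\bar m_i^t-m_i|>\delta$. Arm $i$ is selected at most $\nu_i$ times of the second kind. Lemma 9 therefore gives $\mathbb E[H]=O(T^{1-\gamma})$.

Let $Z_t=n_i^t-1-A_i^t$. This martingale has $\mathbb E[Z_T^2]\le\mathbb E[n_i^T]$. Let $s$ be the last time in $[t_0,T]$ with $n_i^s\le t_0+c_+\log s$. Applying (12) after time $s$ gives
$$n_i^T\le t_0+1+c_+\log T+H+2\max_{t\le T}|Z_t| .$$
By Doob's inequality,
$$\mathbb E[n_i^T]\le c_+\log T+O(T^{1-\gamma})+4\sqrt{\mathbb E[n_i^T]} .$$
Both statements follow, using $c_+\downarrow c$ and (6) when $\gamma=1$. ∎

### C. Proof of the lower bound

Fix an arm $i$ and an index-based policy. Realize the policy so that arm $i$ is selected exactly when $U_t<P_{it}$, where the $U_t$ are independent uniform variables on $[0,1]$, independent of the table.

Let $q_t(\zeta)$ be the value of $p_{it}$ at the vector with coordinate $i$ equal to $-\zeta$ and all other coordinates zero. Define the time window
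$$I_L(v,w)=\{t>N:e^{vL}\le t<e^{wL}\}.$$
Consider the following condition: for some $z_0>0$, all $\zeta\in(0,z_0]$ and all $0\le v<w$,
$$\limsup_{L\to\infty}\frac1L\sum_{t\in I_L(v,w)}q_t(\zeta)\le\frac{2\kappa(w-v)}{\zeta^2}. \tag{14}$$
Theorem 5 follows at once from the next two lemmas.

**Lemma 10.** *A regular index-based policy has $c_j(m)\ge2a/\Delta_j^2$ for all $j\ne i^*$. Under the hypotheses of Theorem 5 it satisfies (14).*

*Proof.* First, every arm is selected infinitely often. Indeed, an arm selected finitely often has an index of order $\beta_t\to\infty$, while an arm selected infinitely often has index $o(\beta_t)$. If arms of the first kind existed, (P1) would give $A_j^t\to\infty$ for one of them, contradicting Lévy's lemma. Hence all empirical means converge almost surely.

Let $0<v<w$ and $I=I_L(v,w)$. Counts are monotone in time, so regularity at a finite grid of exponents in $[v,w]$ gives
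$$\sup_{t\in I}|n_j^t/\log t-c_j|\to0\quad\text{in probability, for }j\ne i^* .$$
Therefore, uniformly on $I$ and in probability,
$$Q_{i^*}^t\to m_{i^*},\qquad Q_j^t\to m_j+\sqrt{2a/c_j},$$
where the last limit is $+\infty$ if $c_j=0$.

Suppose that $c_j<2a/\Delta_j^2$. With probability tending to one, $i^*$ then never has the largest index during $I$. By (P1), the sums $A_k^t$ of the suboptimal arms grow by at least $|I|/N$ in total. Their counts are $O(L)$ in probability, which contradicts Lévy's lemma. This proves the first claim, and shows that no limiting index exceeds $m_{i^*}$.

Now let $z_0=\Delta_0\sqrt{\kappa/\rho}$, $\zeta\le z_0$, and $0<\eta<\zeta/2$. Choose an instance whose best arm differs from $i$ and has mean $-\eta$, and whose other arms all have gap $\Delta=(\zeta-2\eta)\sqrt{\rho/\kappa}$. Every limiting index is at most $-\eta$. The limiting index of arm $i$ is at least
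$$-\eta-\Delta+\Delta\sqrt{a/\rho}=-\zeta+\eta .$$
By (P2), with probability tending to one, $P_{it}\ge q_t(\zeta)$ throughout $I$.

On this event, $\sum_{t\in I}\mathbf 1(U_t<q_t(\zeta))$ is at most the number of selections of arm $i$ during $I$. That number, divided by $L$, tends to $c_i(w-v)$ in probability. A sum of independent Bernoulli variables has variance at most its mean, so Chebyshev's inequality yields
$$\limsup_{L\to\infty}\frac1L\sum_{t\in I}q_t(\zeta)\le c_i(w-v)\le\frac{2\kappa(w-v)}{(\zeta-2\eta)^2}.$$
Letting $\eta\downarrow0$ proves (14) for $v>0$. The case $v=0$ follows by summing over the windows $I_{L/2^k}(w/2,w)$, $k\ge0$. ∎

**Lemma 11.** *Suppose that an index-based policy satisfies (14) and that $\Gamma(a,\kappa)<1$. For every $\varepsilon>0$ there is an instance on which $R_T\ge T^{1-\Gamma-\varepsilon}$ for all large $T$.*

*Proof.* Take $g,G,u,\zeta$ from statement 3 of Theorem 1, with $\varepsilon/2$ in place of $\varepsilon$. Choose $\eta\in(0,1)$ so small that
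$$\mathcal C:=\tfrac12\int_0^1(g+3\eta)^2<(\Gamma+\varepsilon)(1-\eta)\big(u(1)-u(\eta)\big). \tag{15}$$
For a partition $\eta=s_0<\dots<s_B=1$, put
$$v_k=(1-\eta)\big(u(s_k)-u(\eta)\big),\qquad \zeta_k=G(s_k)-\sqrt{2au(s_k)/s_{k-1}} .$$
Recall that $u'=\zeta^2/(2\kappa)$, with $\zeta$ continuous and positive. We can therefore fix a partition so fine that, for $1\le k\le B$,
$$0<\zeta_k\le z_0,\qquad 2\kappa(v_k-v_{k-1})/\zeta_k^2<s_k-s_{k-1}. \tag{16}$$

The instance is $m_i=2\eta$ and $m_j=\eta$ for $j\ne i$. Given $T$, let $L=\lceil(\log T)/v_B\rceil$ and $I_k=I_L(v_{k-1},v_k)$. Consider three independent events:

- $\Omega_1$: $\bar X_{j,l}\ge0$ for all $j\ne i$ and all $l\ge1$.
- $\Omega_2$: $\bar X_{i,l}\le-G(l/L)$ for $1\le l\le L$.
- $\Omega_3$: for each $k$, fewer than $(s_k-s_{k-1})L-1$ times $t\in I_k$ have $U_t<q_t(\zeta_k)+t^{-2}$.

**The events keep the best arm from being sampled.** Suppose that all three occur and that $L$ is large. We show by induction that the count of arm $i$ is at most $s_kL$ at the end of $I_k$. Its initial count is $1\le s_0L$.

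Let $t\in I_k$ with $n_i^t\in[s_{k-1}L,s_kL]$. Since $v_k<u(s_k)$, (2) gives $\beta_t^2\le2au(s_k)L$. On $\Omega_2$ we then have $Q_i^t\le-\zeta_k$, and on $\Omega_1$ every other index is nonnegative. By (P2), $P_{it}\le q_t(\zeta_k)+t^{-2}$.

To pass $s_kL$ during $I_k$, the arm must be selected at every integer count in $[s_{k-1}L,s_kL]$. This is excluded by $\Omega_3$, which completes the induction. In particular, $n_i^T\le L$.

**The probability of the events.** Let $\pi>0$ be the probability that a standard Gaussian random walk stays at or above $-\eta l$ at every step $l$. Then $\mathbb P(\Omega_1)=\pi^{N-1}$. By (14), (16) and Chebyshev's inequality, $\mathbb P(\Omega_3)\to1$.

For $\Omega_2$, let $g_l=L\int_{(l-1)/L}^{l/L}g$, so that $g_1+\dots+g_l=lG(l/L)$. Let $\tilde{\mathbb P}$ give $X_{i,l}$ the mean $-g_l-\eta$ for $l\le L$. Then $\tilde{\mathbb P}(\Omega_2)\ge\pi$.

Under $\tilde{\mathbb P}$, the variable $\log(d\tilde{\mathbb P}/d\mathbb P)$ is Gaussian with mean $D$ and variance $2D$, where Jensen's inequality gives
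$$D=\tfrac12\sum_{l\le L}(g_l+3\eta)^2\le\mathcal CL .$$
By Chebyshev's inequality, this variable exceeds $D+2\sqrt{D/\pi}$ with probability at most $\pi/2$. Hence
$$\mathbb P(\Omega_2)\ge\frac\pi2\exp\big(-D-2\sqrt{D/\pi}\big)\ge e^{-(\mathcal C+o(1))L}.$$

Combining these estimates,
$$R_T\ge\eta\,(T-1-L)\,e^{-(\mathcal C+o(1))L}=T^{1-\mathcal C/v_B-o(1)}.$$
By (15), $\mathcal C/v_B<\Gamma+\varepsilon$, which completes the proof. ∎
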